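\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Short Proof of the Principal Factor Approximation to the False Discovery Proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many correlated normal statistics are tested at a common threshold, the false discovery proportion (FDP) can remain random in the limit. Han, Gu \& Fan (2010) approximated it by an explicit function of the principal factors of the covariance matrix. We prove their theorem in about a page from elementary facts. The idea is to resample the residual noise and compare two \emph{unconditional} bivariate normal laws, which differ by a small rotation. No series expansion, law of large numbers or lower bound on the residual variances is needed, and the outcome is a finite-sample inequality valid for every correlation matrix. The original proof tacitly assumes that the denominator of the approximation does not degenerate. We use a weaker assumption, and show by example that the printed statement is false if none is made.
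\end{abstract}

\section{Introduction}
Studies in genomics, imaging and finance routinely test thousands of hypotheses at once. The usual measure of error is the fraction of rejections that are mistaken, the FDP, or its expectation, the false discovery rate (FDR) of Benjamini \& Hochberg (1995). For independent tests at a fixed threshold, the number of false rejections is close to its mean, and this underlies the procedure of Storey (2002). Efron (2007) showed that correlation can destroy such stability.

Han, Gu \& Fan (2010), henceforth HGF, described what happens under arbitrary correlation; see also the journal article Fan, Han \& Gu (2012). Their main result, Theorem 1 of HGF, is the principal factor approximation (PFA). It says that, once enough principal factors have been extracted, the numerator and denominator of the FDP may be replaced by their conditional expectations given the factors. Their proof writes each conditional joint probability as an integral, expands the integrand in a Taylor series, bounds the coefficients off exceptional sets, and applies the strong law of Lyons (1988).

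The proof given here has three short steps. A conditional covariance, averaged over the factors, is a difference of two bivariate normal probabilities with the same marginals. That difference is bounded by the angle between the two correlations. An algebraic identity then passes from counts to their ratio.

One qualification is unavoidable. The last step in HGF divides by the limiting proportion of rejections, which must therefore be positive, although their statement does not say so. Without some condition of this kind the statement is false (Example 3). We prove an inequality that needs no condition at all, and deduce their conclusion under a condition weaker than the one their proof uses.

Section 2 sets up the problem and locates the difficulty. Section 3 states the results and compares the argument with earlier ones. Section 4 is a brief discussion, and the Appendix contains the proofs.

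\section{Motivation of the Study}
Let $Z=(Z_1,\dots,Z_p)^T\sim N(\mu,\Sigma)$, where $\Sigma$ is any correlation matrix, possibly singular. Hypothesis $i$ is a true null if $\mu_i=0$. Fix $t\in(0,1)$ and put $z_{t/2}=\Phi^{-1}(t/2)$ and $c=-z_{t/2}$. The two-sided $P$-value of $Z_i$ is at most $t$ exactly when $I_i=\mathbf 1\{|Z_i|\ge c\}$ equals one. The numbers of false, true and total discoveries are
\[
V=\sum_{i:\,\mu_i=0}I_i,\qquad S=\sum_{i:\,\mu_i\ne0}I_i,\qquad R=V+S,
\]
and $\FDP(t)=V/R$. Throughout, $0/0=0$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $\gamma_1,\dots,\gamma_p$. For a chosen $k$, set $L=(\sqrt{\lambda_1}\gamma_1,\dots,\sqrt{\lambda_k}\gamma_k)$ and $A=\Sigma-LL^T$. Then
\begin{equation}\label{model}
Z=\mu+LW+K,
\end{equation}
where the factor vector $W$ is standard normal in $\mathbb R^k$ and the residual $K\sim N(0,A)$ is independent of $W$. All these objects may change with $p$. HGF choose $k$ so that
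\[
\eps_p:=\frac{\|A\|_F}{p}
=\frac{\sqrt{\lambda_{k+1}^2+\dots+\lambda_p^2}}{\lambda_1+\dots+\lambda_p}
=O(p^{-\delta})\quad\text{for some }\delta>0. \tag{C0}
\]
With $\eta_i=(LW)_i$ and $a_i=A_{ii}^{-1/2}$, model (\ref{model}) gives
\begin{equation}\label{q}
q_i:=E(I_i\mid W)=\Phi\big(a_i(z_{t/2}+\eta_i+\mu_i)\big)+\Phi\big(a_i(z_{t/2}-\eta_i-\mu_i)\big).
\end{equation}
If $A_{ii}=0$, then $q_i=I_i$, which is almost surely the value of (\ref{q}) at $a_i=\infty$. Define $\bar V,\bar S,\bar R$ by replacing $I_i$ with $q_i$ in $V,S,R$. The PFA is $Q(t)=\bar V/\bar R$.

The difficulty is that (C0) controls the residual \emph{covariances} $A_{ij}$. Given $W$, the dependence between $I_i$ and $I_j$ is governed by the residual \emph{correlation} $a_ia_jA_{ij}$. When the factors explain nearly all the variance, the $a_i$ are large and these correlations need not be small. In Example 2 they all equal $\pm1$. We avoid the difficulty by averaging over $W$ before making any estimate, so that every variable in sight has variance one.

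\section{Approximating False Discovery Proportion}

\subsection{Approximation of FDP}

\begin{theorem}\label{main}
Let $M=\max(R,\bar R)$. For every $p,\mu,\Sigma,k$ and $t$,
\begin{equation}\label{bound}
E\Big[M^2\big(\FDP(t)-Q(t)\big)^2\Big]\le p^2\sqrt{\eps_p/2}.
\end{equation}
Suppose that (C0) holds and that the denominator does not degenerate, in the sense that
\[
M/p^{1-\delta/4}\longrightarrow\infty\quad\text{in probability as }p\to\infty. \tag{D}
\]
Then
\begin{equation}\label{limit}
\FDP(t)-
\frac{\sum_{i:\,\mu_i=0}\big[\Phi(a_i(z_{t/2}+\eta_i))+\Phi(a_i(z_{t/2}-\eta_i))\big]}
{\sum_{i=1}^p\big[\Phi(a_i(z_{t/2}+\eta_i+\mu_i))+\Phi(a_i(z_{t/2}-\eta_i-\mu_i))\big]}
\longrightarrow0
\end{equation}
in probability, and $Ef(\FDP(t))-Ef(Q(t))\to0$ for every continuous $f$ on $[0,1]$.
\end{theorem}

The last assertion is the conclusion of Theorem 1 in HGF. They write it as a limit in distribution, but $Q(t)$ itself depends on $p$, and the form above is the one their proof addresses. We assume nothing about sparsity or the growth of $k$. The proof also applies to any decomposition $\Sigma=LL^T+A$ with $A$ non-negative definite and $\eps_p=\|A\|_F/p$.

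Each of the following implies (D).
\begin{itemize}
\item[(a)] $\liminf \bar R/p>0$ almost surely. This is what the appeal to the continuous mapping theorem in HGF requires.
\item[(b)] $R/p$ stays above a positive constant. This is condition (C5) in Theorem 3 of HGF.
\item[(c)] For some constant $C$, a fixed positive fraction of the indices have $a_i\le C$. Indeed, one of $\pm(\eta_i+\mu_i)$ is non-negative, so $q_i\ge\Phi(Cz_{t/2})$ for these indices. The other $a_i$ are unrestricted.
\end{itemize}
In each of these cases, (\ref{bound}) shows that $\eps_p\to0$ at any rate suffices for (\ref{limit}).

\medskip
\textbf{Example 1: [Equal Correlation]} Let all correlations equal a fixed $\rho\in[0,1)$. Take $\eta_i=\sqrt\rho\,W$, so that $A$ is diagonal with entries $1-\rho$. Then $\eps_p\le p^{-1/2}$ and (c) holds. Hence (\ref{limit}) is valid for all $\mu$, with $a_i=(1-\rho)^{-1/2}$.

\medskip
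Choosing $f(x)=x$ gives the corresponding statement about the FDR.

\begin{corollary}
Under (C0) and (D), $\mathrm{FDR}(t)-EQ(t)\to0$.
\end{corollary}

Theorem \ref{main} rests on a bound for counts.

\begin{proposition}\label{counts}
For every $J\subseteq\{1,\dots,p\}$,
\[
E\Big(\sum_{i\in J}(I_i-q_i)\Big)^2\le\sum_{i,j\in J}\sqrt{|A_{ij}|/2}\le p^2\sqrt{\eps_p/2}.
\]
\end{proposition}

Thus (C0) alone implies that $(R-\bar R)/p$ and $(V-\bar V)/p$ tend to zero in mean square. This recovers Proposition 2 of HGF, in whose setting almost all hypotheses are null.

\subsection{Sharpness}
The first example below shows that the order $\sqrt{\eps_p}$ in Proposition \ref{counts} is optimal. The second shows that (D) cannot be omitted from Theorem \ref{main}.

\medskip
\textbf{Example 2: [Small Residuals]} Let $p$ be even, $b^2+\sigma^2=1$ and $\sigma\downarrow0$, and let $W,U$ be independent standard normal variables. Half of the statistics equal $bW+\sigma U$ and the rest equal $bW-\sigma U$. The nonzero eigenvalues are $pb^2$ and $p\sigma^2$, so $k=1$ gives $\eps_p=\sigma^2$. The event $c-2\sigma\le bW\le c-\sigma$ has probability of order $\sigma$. On it, for small $\sigma$, we have $R=0$ if $|U|<1$ and $R\ge p/2$ if $|U|\ge2$. So $\mathrm{Var}(R/p\mid W)$ is bounded away from zero on this event, and $E(R-\bar R)^2$ is at least a constant multiple of $p^2\sqrt{\eps_p}$.

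\medskip
\textbf{Example 3: [Degenerate Denominator]} Take three independent blocks: $Z_1\sim N(1,1)$, $Z_2\sim N(0,1)$, and $m=p-2$ null statistics with common correlation $1-1/p$. Then $\Sigma$ is positive definite and there is one false null. The eigenvalues are $\lambda_1=m-(m-1)/p$, the value $1$ twice, and $1/p$ with multiplicity $m-1$. Hence $k=1$ satisfies (C0) with $\delta=1$.

The first two statistics have zero loadings, so $\bar V\ge q_2=t$. Since $\bar S\le1$, we always have $Q(t)\ge t/(1+t)$. In the third block, $Z_i=bW+K_i$ with $b=\sqrt{\lambda_1/m}\to1$ and $\mathrm{Var}(K_i)\le1/p$. For each $x>0$,
\[
P\Big(\max_{i\ge3}|K_i|>x\Big)\le 2p\,\Phi(-x\sqrt p)\longrightarrow0,
\]
so the probability that this block has no rejection tends to $1-t$. By independence,
\[
P(V=0,\ R=1)\longrightarrow(1-t)^2P(|Z_1|\ge c)>0.
\]
The FDP therefore keeps an atom at zero, while $Q(t)$ stays away from zero. Their distributions do not approach each other.

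\subsection{Almost Sure Convergence}
Fan, Han \& Gu (2012) state the approximation in almost sure form. This goes beyond the theorem of HGF, and nothing above depends on it. For completeness we give a separate short argument that allows the factors to change with $p$.

\begin{proposition}\label{as}
Suppose that the $p$th problem consists of the first $p$ terms of a single Gaussian sequence, and that (C0) holds. Then $(V-\bar V)/p\to0$ and $(S-\bar S)/p\to0$ almost surely. Moreover, (\ref{limit}) holds almost surely on the event $\{\liminf M/p>0\}$.
\end{proposition}

\subsection{Relation with Other Methods}
HGF estimate $\mathrm{Cov}(I_i,I_j\mid W)$ at a fixed value of $W$. The leading term of their expansion contains $a_ia_jA_{ij}$, so its coefficient and the remainder have to be controlled uniformly in $i,j$ and $p$ as the $a_i$ grow. That step has no counterpart in our proof, where $a_i$ never appears.

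The closest later work uses Mehler's expansion in Hermite polynomials. Azriel \& Schwartzman (2015) approximate the empirical distribution of correlated normal variables by a normal mixture depending on latent variables; see also Delattre \& Roquain (2016). Chen \& Doerge (2014) compare the covariance of two rejection indicators with the correlation of the statistics and derive strong laws. For conditional procedures they impose a further homogeneity condition on the decomposition, and we claim no priority for the observation that PFA limit theorems call for additional hypotheses.

The quickest argument of this type uses the maximal correlation inequality of Gebelein (1941), which gives $|\mathrm{Cov}(I_i,I_j\mid W)|\le a_ia_j|A_{ij}|/4$. This suffices when all the $a_i$ are bounded, as is assumed in related work such as Kluger \& Owen (2021). It does not suffice under (C0): in Example 2 it gives only the trivial bound $1/4$. Our argument covers unbounded $a_i$, and its only Gaussian estimate comes from rotation invariance in the plane.

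The ingredients are classical. Expressing a conditional variance through an independent copy is familiar from the inequality of Efron \& Stein (1981). Lemma \ref{rotation} below is a bivariate normal comparison inequality. Bounds of this kind follow from the identity of Plackett (1954), and an arcsine form appears in Li \& Shao (2002). The angular picture used to prove it goes back to Sheppard (1899). What we have not seen before is their use on the unconditional pairs in PFA, which removes the residual variances from the problem.

\section{Discussion}
The PFA is accurate because resampling the residual preserves the law of each statistic and changes each pairwise correlation only by $A_{ij}$. Bivariate normal rejection probabilities are uniformly continuous in the correlation, up to and including $\pm1$, so the counts barely change. The FDP inherits this stability when there are enough rejections. The bound for counts has the optimal order, but we do not claim that the exponent $\delta/4$ in (D) is the best possible. Estimating the realized factors is a separate problem, treated in Theorems 2--4 of HGF.

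\section{Appendix}
The lemma and the two proofs that follow it make up the entire proof of Theorem \ref{main}.

\begin{lemma}\label{rotation}
Let $g(\rho)=P(|X|\ge c,\ |Y|\ge c)$, where $(X,Y)$ is bivariate normal with fixed means $u,v$, unit variances and correlation $\rho$. Then for all $\rho,\rho'\in[-1,1]$,
\[
|g(\rho)-g(\rho')|\le\sqrt{|\rho-\rho'|/2}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{rotation}:}
Write $\rho=\cos\theta$ and $\rho'=\cos\theta'$, where without loss of generality $0\le\theta\le\theta'\le\pi$, and put $\alpha=\theta'-\theta$. Let $(r,\Theta)$ be the polar coordinates of a standard normal vector in the plane, so that $\Theta$ is uniform on the circle and independent of $r$. The pair
\[
X=u+r\cos\Theta,\qquad Y=v+r\cos(\Theta-\theta)
\]
has the required law with correlation $\rho$.

Fix $r$. The angles $\Theta$ with $|Y|\ge c$ form at most two disjoint arcs, one for $Y\ge c$ and one for $Y\le-c$. Replacing $\theta$ by $\theta'$ rotates these arcs through $\alpha$ and leaves $X$ unchanged. A rotated arc gains a set of length at most $\alpha$ and loses a set of length at most $\alpha$, so the length of its overlap with $\{|X|\ge c\}$ changes by at most $\alpha$. Averaging over $r$ gives $|g(\rho)-g(\rho')|\le2\alpha/(2\pi)=\alpha/\pi$. Finally, $(\theta+\theta')/2$ lies in $[\alpha/2,\pi-\alpha/2]$, so
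\[
\rho-\rho'=2\sin\frac{\theta+\theta'}2\,\sin\frac\alpha2\ge2\sin^2\frac\alpha2\ge2\Big(\frac\alpha\pi\Big)^2.\tag*{$\square$}
\]

\noindent\textbf{Proof of Proposition \ref{counts}:}
Let $K'$ be a copy of $K$ independent of $(W,K)$. Put $Z'=\mu+LW+K'$ and $I_j'=\mathbf 1\{|Z_j'|\ge c\}$. Given $W$, the variables $I_i$ and $I_j'$ are independent with means $q_i$ and $q_j$. Hence for all $i,j$, including $i=j$,
\[
E\big[(I_i-q_i)(I_j-q_j)\big]=E(I_iI_j)-E(q_iq_j)=E(I_iI_j)-E(I_iI_j').
\]
The pairs $(Z_i,Z_j)$ and $(Z_i,Z_j')$ are bivariate normal with the same means and unit variances. Their correlations are $\Sigma_{ij}$ and $\Sigma_{ij}-A_{ij}$. By Lemma \ref{rotation}, the last difference is at most $\sqrt{|A_{ij}|/2}$. Summing over $i,j\in J$ gives the first inequality. The second follows from Jensen's inequality:
\begin{equation}\label{jensen}
\frac1{p^2}\sum_{i,j=1}^p|A_{ij}|^{1/2}\le\Big(\frac1{p^2}\sum_{i,j=1}^pA_{ij}^2\Big)^{1/4}=\sqrt{\eps_p}.
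\end{equation}
\hfill$\square$

\noindent\textbf{Proof of Theorem \ref{main}:}
Write $F=\FDP(t)$ and $Q=Q(t)$. We have $V=FR$ and $\bar V=Q\bar R$, even when a denominator vanishes. Therefore
\begin{align*}
\bar R\,(F-Q)&=(1-F)(V-\bar V)-F(S-\bar S),\\
R\,(F-Q)&=(1-Q)(V-\bar V)-Q(S-\bar S).
\end{align*}
Since $F,Q\in[0,1]$, it follows that
\begin{equation}\label{ratio}
M^2(F-Q)^2\le(V-\bar V)^2+(S-\bar S)^2.
\end{equation}
Take expectations, and apply the first inequality of Proposition \ref{counts} to the true nulls and to the false nulls. These sets are disjoint, so (\ref{jensen}) gives (\ref{bound}).

Under (C0), (\ref{bound}) says that $(M/p^{1-\delta/4})\,|F-Q|$ is bounded in mean square. Under (D) its first factor tends to infinity in probability, so $F-Q\to0$ in probability. By (\ref{q}), this is (\ref{limit}). A continuous $f$ on $[0,1]$ is bounded and uniformly continuous, so $E|f(F)-f(Q)|\to0$. \hfill$\square$

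\bigskip
\noindent\textbf{Proof of Proposition \ref{as}:}
Here, and only here, we use the Gaussian concentration inequality (Boucheron, Lugosi \& Massart 2013, Theorem 5.6): if $\xi$ is a standard normal vector and $H$ is $\ell$-Lipschitz, then $P(|H(\xi)-EH(\xi)|>x)\le2e^{-x^2/(2\ell^2)}$ for $x>0$.

Put $h_p=p^{-\delta/4}$. Choose $h_p^{-1}$-Lipschitz functions with
\[
0\le f_-(x)\le\mathbf 1\{|x|\ge c\}\le f_+(x)\le1
\]
that agree whenever $\big||x|-c\big|>h_p$. Let $J$ be the set of true nulls, or of false nulls, among the first $p$ indices, and set $H_\pm=p^{-1}\sum_{i\in J}f_\pm(Z_i)$. Given $W$, represent $K$ as $A^{1/2}\xi$. By the Cauchy--Schwarz inequality, $H_\pm$ is Lipschitz in $\xi$ with
\[
\ell^2\le\frac{\|A\|_{\rm op}}{p\,h_p^2}\le\frac{\eps_p}{h_p^2}=O(p^{-\delta/2}).
\]
Concentration and the Borel--Cantelli lemma give $H_\pm-E(H_\pm\mid W)\to0$ almost surely.

Now $p^{-1}\sum_{i\in J}I_i$ lies between $H_-$ and $H_+$, and $p^{-1}\sum_{i\in J}q_i$ lies between their conditional means. It remains to show that $H_+-H_-\to0$. Let $B_i$ be the indicator of $\big||Z_i|-c\big|\le h_i$. Since $h_p\le h_i$ for $i\le p$, we have $H_+-H_-\le p^{-1}\sum_{i\le p}B_i$. The normal density is less than $1/2$, so $EB_i\le2h_i$, and hence $\sum_iB_i/i<\infty$ almost surely. Kronecker's lemma gives $p^{-1}\sum_{i\le p}B_i\to0$ almost surely. This proves the first assertion, and the second follows from (\ref{ratio}). \hfill$\square$

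\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.} 110, 1217--1228.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. B} 57, 289--300.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, X. and Doerge, R. W. (2014). A strong law of large numbers related to multiple testing Normal means. arXiv:1410.4276.
\item Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. \emph{Bernoulli} 22, 302--324.
\item Efron, B. (2007). Correlation and large-scale simultaneous significance testing. \emph{J. Amer. Statist. Assoc.} 102, 93--103.
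\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9, 586--596.
\item Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. \emph{J. Amer. Statist. Assoc.} 107, 1019--1035.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 364--379.
\item Han, X., Gu, W. and Fan, J. (2010). Control of the false discovery rate under arbitrary covariance dependence. arXiv:1012.4397.
\item Kluger, D. M. and Owen, A. B. (2021). A central limit theorem for the Benjamini--Hochberg false discovery proportion under a factor model. arXiv:2104.08687.
\item Li, W. V. and Shao, Q.-M. (2002). A normal comparison inequality and its applications. \emph{Probab. Theory Related Fields} 122, 494--508.
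\item Lyons, R. (1988). Strong laws of large numbers for weakly correlated random variables. \emph{Michigan Math. J.} 35, 353--359.
\item Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. \emph{Biometrika} 41, 351--360.
\item Sheppard, W. F. (1899). On the application of the theory of error to cases of normal distribution and normal correlation. \emph{Phil. Trans. Roy. Soc. A} 192, 101--167.
\item Storey, J. D. (2002). A direct approach to false discovery rates. \emph{J. Roy. Statist. Soc. B} 64, 479--498.
\end{list}

\end{document}
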